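# A Short Convergence Proof for the Continuation of Nesterov's Smoothing in Regression with Structured Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured penalties such as total variation give interpretable regression maps, but their proximal operators are expensive. The CONESTA solver of Hadj-Selem et al. smooths such a penalty and lowers the smoothing parameter under the control of a duality gap. We give a short, self-contained proof of its convergence theorem. The inner iteration and the duality gap come from the same quadratic model, taken with two different curvatures, so one two-sided inequality controls both. The proof needs no Fenchel duality, no optimization over the smoothing parameter and no bound on the inner iterates. It counts every iteration performed before the gap test succeeds, gives an explicit constant, and weakens uniqueness of the minimizer to boundedness of the set of minimizers.

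## I. Introduction

Linear predictors fitted to brain images are easier to interpret when their weights form a few connected regions. This can be encouraged by minimizing

$$
f(\beta)=g(\beta)+\kappa h(\beta)+\gamma s(\beta),\qquad \beta\in\mathbb R^P. \tag{1}
$$

Here $g$ is convex with an $L$-Lipschitz gradient, $\kappa h$ is proper, closed and convex, $s$ is a structured penalty, and $L,\gamma>0$. We assume that $f$ has a minimizer $\beta^*$ and write $f^*=f(\beta^*)$. Starting points and comparison points lie in the domain of $f$.

Hadj-Selem et al. [1] introduced CONESTA for this problem. Their main result [1, Theorem 3] states that it converges and reaches precision $\varepsilon$ in $O(1/\varepsilon)$ inner iterations. Their analysis combines a Fenchel-conjugate derivation of the gap, the minimization of an iteration bound over the smoothing parameter, the rate of FISTA, and a boundedness argument based on uniqueness of $\beta^*$. (This description follows the body of [1]. Its supplement was not consulted.)

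Four other lines of work are close to this note.

(i) Smoothing is due to Nesterov [2]. Bounds for a fixed smoothing parameter, including its optimal value, are given by Beck and Teboulle [3]; see also [4]. Confining smoothed minimizers to a level set of $f$ is a standard device [5, Sec. 10.8].

(ii) Our Lemma 1 is the energy argument for FISTA [6], [7]. Arbitrary comparison points are treated in [8, Theorem 5.5].

(iii) Summing the lengths of continuation stages goes back at least to NESTA [9, Sec. 3.7]; see also [10], [11]. Those analyses prescribe the stage lengths, whereas CONESTA waits for a gap test.

(iv) Dünner et al. [12, Lemma 1] bound a duality gap by the primal error, and Theorem 1 below is a variant of their argument. The decrease of a quadratic model is also the central quantity in the proximal analysis of [13].

The contribution of this note is to combine these ideas into a proof with three simplifications. First, we recognize the gap of [1] as the decrease of the model that FISTA already uses, with a smaller curvature. Second, we replace the optimality of the smoothing parameter by one identity. Third, we bound each stage using only its starting point. No result of [1] is used.

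### A. The structured penalty as a linear operator

Total variation and the overlapping group Lasso have the form $s(\beta)=\sum_G\|A_G\beta\|$, with Euclidean norms. Stack the $A_G$ into a matrix $A\ne0$, and let $\mathcal K$ be the product of the corresponding unit balls. Then

$$
s(\beta)=\max_{\alpha\in\mathcal K}\langle\alpha,A\beta\rangle .
$$

We write $M=\max_{\alpha\in\mathcal K}\frac12\|\alpha\|^2$ and $b=\gamma\|A\|\sqrt M$, where $\|A\|$ is the spectral norm.

## II. Smoothing of the structured penalty

For $\mu>0$, let

$$
s_\mu(\beta)=\max_{\alpha\in\mathcal K}\Big\{\langle\alpha,A\beta\rangle-\frac\mu2\|\alpha\|^2\Big\},
$$

with maximizer $\alpha_\mu(\beta)$. By [2, Theorem 1], $s_\mu$ is convex and differentiable, and its gradient $A^\top\alpha_\mu(\beta)$ is $\|A\|^2/\mu$-Lipschitz. Set

$$
\varphi=g+\gamma s_\mu,\qquad f_\mu=\varphi+\kappa h,\qquad e_\mu=f_\mu-\inf f_\mu,\qquad \delta=\gamma M\mu .
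$$

The gradient of $\varphi$ has Lipschitz constant $L_\mu=L+\gamma\|A\|^2/\mu=L+b^2/\delta$. The definition of $s_\mu$ gives

$$
f_\mu\le f\le f_\mu+\delta,\qquad\text{hence}\qquad |e_\mu-(f-f^*)|\le\delta. \tag{2}
$$

Define the model of $f_\mu$ at $z$ with curvature $c$ by

$$
m_c(u;z)=\varphi(z)+\langle\nabla\varphi(z),u-z\rangle+\frac c2\|u-z\|^2+\kappa h(u).
$$

Let $\lambda\in[0,L]$ be such that $g-\frac\lambda2\|\cdot\|^2$ is convex. One may take the ridge coefficient, and $\lambda=0$ is always allowed. Convexity and the Lipschitz bound give

$$
m_\lambda(u;z)\le f_\mu(u)\le m_{L_\mu}(u;z). \tag{3}
$$

A proximal gradient step of size $1/L_\mu$ minimizes the upper model.

**Algorithm 1 (FISTA).** Given $x^0$, $\mu$ and a tolerance, set $x^{-1}=x^0$. For $k=1,2,\dots$ compute

$$
z^k=x^{k-1}+\frac{k-2}{k+1}(x^{k-1}-x^{k-2}),\qquad x^k=\arg\min_u m_{L_\mu}(u;z^k).
$$

Return the first $x^k$ for which $\mathrm{Gap}_\mu(x^k)$, defined in Sec. III-A, is at most the tolerance.

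This is the usual initialization, in which $x^k$ results from $k$ iterations. The listing in [1] starts the counter at $k=2$. Appendix B treats that variant, which affects only the exact threshold in Theorem 3(iii).

**Lemma 1 (Rate against any point).** *For every $u$ and every $k\ge1$,*

$$
(k+1)^2\big[f_\mu(x^k)-f_\mu(u)\big]\le 2L_\mu\|x^0-u\|^2+(k-1)\,e_\mu(u).
$$

The proof is in Appendix A.1.

## III. The CONESTA algorithm

### A. Duality gap

The gap of [1] is defined for $g(\beta)=\frac12\|X\beta-y\|^2+\frac\lambda2\|\beta\|^2$ with $\lambda>0$, and $h=\|\cdot\|_1$. With $\sigma=X\beta-y$ and $\alpha=\alpha_\mu(\beta)$, it is

$$
f_\mu(\beta)+\frac12\|\sigma\|^2+\langle\sigma,y\rangle+\frac{\gamma\mu}2\|\alpha\|^2+\frac1{2\lambda}\sum_{j=1}^P\Big[\big|(X^\top\sigma+\gamma A^\top\alpha)_j\big|-\kappa\Big]_+^2 . \tag{4}
$$

This expression comes from minimizing the lower model in (3).

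**Theorem 1 (The gap as a model decrease).** *For any problem (1) with $\lambda>0$, the function*

$$
\mathrm{Gap}_\mu(\beta)=f_\mu(\beta)-\min_u m_\lambda(u;\beta) \tag{5}
$$

*satisfies $e_\mu\le\mathrm{Gap}_\mu\le(L_\mu/\lambda)\,e_\mu$. For the $g$ and $h$ above, it equals (4).*

The proof is in Appendix A.2.

### B. The smoothing parameter

For a target precision $\varepsilon$, CONESTA uses

$$
\mu_{opt}(\varepsilon)=\frac{-\gamma M\|A\|^2+\sqrt{(\gamma M\|A\|^2)^2+ML\|A\|^2\varepsilon}}{ML}. \tag{6}
$$

**Theorem 2 (Identity for the smoothing parameter).** *Let $\mu=\mu_{opt}(\varepsilon)$ and $N=b/\delta$. Then*

$$
0<\delta\le\frac\varepsilon2,\qquad L_\mu=(\varepsilon-\delta)N^2,\qquad N\le\frac{2b}\varepsilon+\sqrt{\frac L\varepsilon}.
$$

The proof is in Appendix A.3.

### C. Convergence analysis

**Algorithm 2 (CONESTA).** Given $\beta^0$ and $\tau\in(0,1)$, set $\varepsilon_0=\tau\,\mathrm{Gap}_{10^{-8}}(\beta^0)$. For $i=0,1,\dots$:

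1. Set $\mu_i=\mu_{opt}(\varepsilon_i)$ and $\delta_i=\gamma M\mu_i$.
2. Run Algorithm 1 from $\beta^i$ with parameter $\mu_i$ and tolerance $\varepsilon_i-\delta_i$. Let $\beta^{i+1}$ be its output and $k_i$ its number of iterations.
3. Set $\hat\varepsilon_i=\mathrm{Gap}_{\mu_i}(\beta^{i+1})+\delta_i$ and $\varepsilon_{i+1}=\tau\hat\varepsilon_i$.

The solver stops once $\hat\varepsilon_i\le\varepsilon$. The limits below refer to the sequences obtained without this stop. The algorithm is defined only if $\varepsilon_0>0$, and the proof works for any positive $\varepsilon_0$.

We consider two settings.

- **(a)** $\lambda>0$ and the gap is (5). This includes the algorithm specified in [1], whose gap (4) requires $\lambda>0$.
- **(b)** $g$ is merely convex, and the gap is any function with $e_\mu\le\mathrm{Gap}_\mu\le\rho\,e_\mu$ for a constant $\rho$.

Setting (b) addresses the non-strongly convex case discussed in [1], where (4) is undefined. With $\rho=1$, a stage ends when the smoothed error itself meets the tolerance. Some upper bound on the gap is necessary, since a stage might otherwise never end.

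**Theorem 3 (Convergence of CONESTA).** *In either setting, every inner loop terminates, and the following hold.*

*(i) $\varepsilon_i\to0$ and $\hat\varepsilon_i\to0$.*

*(ii) $f(\beta^i)\to f^*$.*

*(iii) For any $\varepsilon>0$, the FISTA iterates started at $\beta^0$ with the fixed parameter $\mu_{opt}(\varepsilon)$ satisfy $f(x^k)-f^*<\varepsilon$ whenever*

$$
k>\frac{\sqrt{8\|A\|^2M\gamma^2\|\beta^0-\beta^*\|^2}}{\varepsilon}+\frac{\sqrt{2L\|\beta^0-\beta^*\|^2}}{\sqrt\varepsilon}. \tag{7}
$$

*(iv) Suppose that $\beta^*$ is unique, or only that the set of minimizers is bounded. There is a constant $C$ such that, for all $i$ and all $\varepsilon>0$,*

$$
k_0+\dots+k_i>C/\varepsilon\quad\Longrightarrow\quad f(\beta^{i+1})-f^*<\varepsilon .
$$

The proof is in Appendix A.4. Claim (iii) does not involve the gap and holds for every problem (1).

The main point concerns (iv) in setting (a). At stage $i$, the gap may overestimate the error by a factor of order $1/\varepsilon_i$. However, the warm start lies at squared distance $O(\varepsilon_i)$ from the smoothed minimizer. These two quantities enter the bound on $k_i$ only through their product, which stays bounded.

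## IV. Conclusion

The convergence theorem of CONESTA follows from inequality (3), a quadratic equation and a geometric series. The proof also gives the following.

1. The $O(1/\varepsilon)$ bound includes the iterations spent waiting for the computable gap (4) to certify the precision.
2. The constant $C$ is explicit.
3. The bound on the inner iterates, uniform in $\mu$, that [1] identifies as the obstacle to removing uniqueness is unnecessary when the minimizers form a bounded set. This covers every nonnegative loss with a positive $\ell_1$ penalty.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

The model $m_{L_\mu}(\cdot\,;z^k)$ is $L_\mu$-strongly convex and is minimized at $x^k$. With (3), this gives, for every $w$,

$$
f_\mu(x^k)+\frac{L_\mu}2\|w-x^k\|^2\le m_{L_\mu}(w;z^k)\le f_\mu(w)+\frac{L_\mu}2\|w-z^k\|^2 .
$$

Put $d_k=f_\mu(x^k)-f_\mu(u)$ and $v^k=x^{k-1}+\frac{k+1}2(x^k-x^{k-1})$, so that $v^0=x^0$. Take $w=(1-\theta)x^{k-1}+\theta u$ with $\theta=2/(k+1)$. Then

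$$
w-x^k=\theta(u-v^k),\qquad w-z^k=\theta(u-v^{k-1}).
$$

Bound $f_\mu(w)$ by convexity and multiply by $(k+1)^2$:

$$
(k+1)^2d_k+2L_\mu\|u-v^k\|^2\le(k^2-1)\,d_{k-1}+2L_\mu\|u-v^{k-1}\|^2. \tag{8}
$$

The term $(k^2-1)d_{k-1}$ vanishes for $k=1$. For $k\ge2$ it is at most $k^2d_{k-1}+e_\mu(u)$, because $-d_{k-1}\le e_\mu(u)$. The inequalities then telescope to the claim. ∎

### A.2. Proof of Theorem 1

By (3), $\min m_\lambda(\cdot\,;\beta)\le\inf f_\mu$, which is the lower bound.

For the upper bound, let $u$ minimize $m_\lambda(\cdot\,;\beta)$ and put $t=\lambda/L_\mu\le1$. Since $L_\mu t^2=\lambda t$ and $\kappa h$ is convex,

$$
\inf f_\mu\le m_{L_\mu}\big(\beta+t(u-\beta);\beta\big)\le(1-t)f_\mu(\beta)+t\,m_\lambda(u;\beta)=f_\mu(\beta)-t\,\mathrm{Gap}_\mu(\beta).
$$

Finally, in the least-squares case the model reproduces the ridge term exactly, so for every $u$

$$
m_\lambda(u;\beta)=\langle X^\top\sigma+\gamma A^\top\alpha,u\rangle+\frac\lambda2\|u\|^2+\kappa\|u\|_1-\frac12\|\sigma\|^2-\langle\sigma,y\rangle-\frac{\gamma\mu}2\|\alpha\|^2 .
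$$

Applying $\min_{r\in\mathbb R}\{ar+\frac\lambda2r^2+\kappa|r|\}=-[|a|-\kappa]_+^2/(2\lambda)$ in each coordinate gives (4). ∎

### A.3. Proof of Theorem 2

By (6), $\delta$ is the positive root of $L\delta^2+2b^2\delta=b^2\varepsilon$. Hence $\delta\le\varepsilon/2$. Dividing the equation by $\delta^2$ gives $L+2bN=\varepsilon N^2$. Since $b=\delta N$,

$$
L_\mu=L+bN=(\varepsilon-\delta)N^2,\qquad N=\frac{b+\sqrt{b^2+L\varepsilon}}{\varepsilon}\le\frac{2b}\varepsilon+\sqrt{\frac L\varepsilon}.\qquad∎
$$

### A.4. Proof of Theorem 3

**Termination.** Lemma 1 gives $\limsup_k f_\mu(x^k)\le f_\mu(u)$ for every $u$. Thus $e_\mu(x^k)\to0$, so the gap tends to zero and meets the positive tolerance.

**Claims (i) and (ii).** By (2) and the stopping test,

$$
f(\beta^{i+1})-f^*\le e_{\mu_i}(\beta^{i+1})+\delta_i\le\hat\varepsilon_i=\frac{\varepsilon_{i+1}}\tau\le\varepsilon_i . \tag{9}
$$

Hence $\varepsilon_i\le\tau^i\varepsilon_0$, and both claims follow.

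**Claim (iii).** Let $R=\|\beta^0-\beta^*\|$. By Theorem 2, condition (7) implies $2R^2N^2\le k^2$. By (2) and Theorem 2, $e_\mu(\beta^*)\le\delta\le\varepsilon-\delta$. Now (2) and Lemma 1 with $u=\beta^*$ give

$$
f(x^k)-f^*\le\delta+\frac{2L_\mu R^2+(k-1)\delta}{(k+1)^2}\le\delta+(\varepsilon-\delta)\frac{k^2+k-1}{(k+1)^2}<\varepsilon. \tag{10}
$$

**Claim (iv).** Put

$$
B=\frac12+\max\Big\{\frac1\tau,\frac{f(\beta^0)-f^*}{\varepsilon_0}\Big\},\qquad Q=2b+\sqrt{L\varepsilon_0}.
$$

By (2), (9) and Theorem 2, for every $i\ge0$,

$$
e_{\mu_i}(\beta^i)\le f(\beta^i)-f^*+\delta_i\le B\varepsilon_i,\qquad L_{\mu_i}\le(\varepsilon_i-\delta_i)\frac{Q^2}{\varepsilon_i^2}. \tag{11}
$$

If one level set of a closed proper convex function is nonempty and bounded, then all are bounded [14, Corollary 8.7.1]. So $\{f\le f^*+B\varepsilon_0\}$ has a finite diameter $D$. By (2) and (11), it contains the closed set $\{f_{\mu_i}\le f_{\mu_i}(\beta^i)\}$. Therefore $f_{\mu_i}$ has a minimizer $u_i$, and $r_i=\|\beta^i-u_i\|\le D$.

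Let $\rho_i=L_{\mu_i}/\lambda$ in setting (a) and $\rho_i=\rho$ in setting (b), so that $\mathrm{Gap}_{\mu_i}\le\rho_ie_{\mu_i}$. Then $2\rho_ir_i^2\le H^2$ for a constant $H$:

- In (a), strong convexity and (11) give $r_i^2\le2B\varepsilon_i/\lambda$ and $\rho_i\le Q^2/(\lambda\varepsilon_i)$. Take $H=2Q\sqrt B/\lambda$.
- In (b), take $H=D\sqrt{2\rho}$.

Lemma 1 with $u=u_i$ shows that, during stage $i$,

$$
\mathrm{Gap}_{\mu_i}(x^k)\le\frac{2\rho_ir_i^2L_{\mu_i}}{(k+1)^2}\le(\varepsilon_i-\delta_i)\left(\frac{HQ}{(k+1)\,\varepsilon_i}\right)^2 .
$$

If $k_i\ge2$, the test failed at $k=k_i-1$, so $k_i<HQ/\varepsilon_i$. In all cases, $k_i\le\max\{\varepsilon_0,HQ\}/\varepsilon_i$. Since $1/\varepsilon_j\le\tau^{i-j}/\varepsilon_i$ for $j\le i$,

$$
k_0+\dots+k_i\le\frac C{\varepsilon_i},\qquad C=\frac{\max\{\varepsilon_0,HQ\}}{1-\tau}. \tag{12}
$$

If this sum exceeds $C/\varepsilon$, then $\varepsilon_i<\varepsilon$, and (9) finishes the proof. ∎

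The solver enters a stage $i\ge1$ only if $\varepsilon_i>\tau\varepsilon$. So (12) also shows that it stops within $C/\min\{\varepsilon_0,\tau\varepsilon\}$ inner iterations.

## Appendix B. Starting the inner counter at $k=2$

This appendix is not needed for the proof above. Read literally, the listing in [1] sets $x^1=x^0$ and iterates only for $k\ge2$. For that variant, claims (i), (ii) and (iv) still hold. Claim (iii) holds as stated for all small $\varepsilon$, and with an extra term for every $\varepsilon$. For the general problem (1), a correction to (iii) cannot be avoided.

### B.1. The claims for this variant

We have $v^1=x^0$, and (8) holds for $k\ge2$. Its first instance contains the term $3d_1\le3e_\mu(x^0)$. Hence Lemma 1 holds for $k\ge2$ with $3e_\mu(x^0)$ added on the right.

Termination, (i) and (ii) follow as before. For (iv), add $3B\varepsilon_0/\lambda$ to $H^2$ in setting (a), and $3B\varepsilon_0\rho/L$ in setting (b).

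For (iii), let $\Delta=f(\beta^0)-f^*$. The first numerator in (10) grows by at most $3\Delta+3\delta$, so it is at most

$$
(\varepsilon-\delta)\big(2R^2N^2+6\Delta/\varepsilon+k+2\big).
$$

The conclusion therefore holds for every $k\ge2$ with $k^2\ge2R^2N^2+6\Delta/\varepsilon$. In particular, it suffices to add $\sqrt{6\Delta/\varepsilon}$ to the threshold (7).

That threshold equals $\sqrt2RW$, where $W=2b/\varepsilon+\sqrt{L/\varepsilon}\ge N$. Moreover,

$$
\varepsilon(W^2-N^2)=2b(W-N)+2b\sqrt{L/\varepsilon}\ge2b\sqrt{L/\varepsilon}.
$$

So (7) suffices unchanged whenever $3\Delta\sqrt\varepsilon\le2bR^2\sqrt L$.

### B.2. An example in which the exact threshold fails

Write $\beta=(p,q)$. Let $a=(64.325,\,9.36)$, $a'=(0.1875,\,4.68)$ and $\omega=4/n^2$, with $n$ a large integer. Take $s=\|\cdot\|$, $\kappa=1$ and

$$
g=\frac{[-p-8q]_+^2}{130},\qquad h=8[-q]_++[0.05p-0.68q]_++\omega[\langle a,\beta\rangle]_+ .
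$$

Then $L=1$ and $\beta^*=0$ is a minimizer, with $f^*=0$. Start at $x^1=x^0=(63,-16)$, so that $R=65<\|a\|$.

First omit $\gamma s$ and use step size $1$. Direct computation gives

$$
x^2=(63.95,\,0)+O(\omega),\qquad x^3=(64.1375,\,4.68)+O(\omega).
$$

The open convex cone $\Gamma=\{0<0.05p<0.68q\}$ contains $a-ta'$ for $0\le t\le0.9$. On $\Gamma$ we have $g=0$ and $h=\omega\langle a,\cdot\rangle$. Thus $x^k=z^k-\omega a$ whenever the right side lies in $\Gamma$. The homogeneous solutions of this linear recursion are spanned by $1$ and $1/(k(k+1))$. With the initial values above, its solution is

$$
x^k=\Big(1-\frac{k(k+5)}{2n^2}\Big)a-\frac{12}{k(k+1)}a'+O(n^{-2}),
$$

uniformly in $k\ge2$. For large $n$ and $4\le k\le n$, the coefficient of $a$ exceeds $0.49$, and $12/(k(k+1))$ is less than $0.9$ times that coefficient. These points therefore lie in $\Gamma$ and are the actual iterates.

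Consequently $x^n\to a/2$ and $n^2(g+h)(x^n)\to2\|a\|^2>2R^2$. Fix $n$ and $\varepsilon$ with

$$
2R^2/(n-1)^2<\varepsilon<(g+h)(x^n).
$$

Now restore $\gamma s$, with $\mu=\mu_{opt}(\varepsilon)$, and let $\gamma\to0$. Since $L_\mu=1+bN\to1$ and $\|\gamma\nabla s_\mu\|\le\gamma$, the first $n$ iterates tend to those above. The threshold (7) tends to $\sqrt{2R^2/\varepsilon}<n-1$. For small $\gamma$, the $n-1$ iterations performed thus exceed (7), although $f(x^n)-f^*>\varepsilon$.

This is why Theorem 3 is stated with the usual initialization. We do not decide whether such an example exists for least squares with an $\ell_1$ penalty.
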